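\documentclass[a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand\code{{\mathcal C}}
\newcommand\Ac{{\mathcal A}}
\newcommand\Ec{{\mathcal E}}
\newcommand\Ic{{\mathcal I}}
\newcommand\Kc{{\mathcal K}}
\newcommand\Nc{{\mathcal N}}
\newcommand\Pc{{\mathcal P}}
\newcommand\Rc{{\mathcal R}}
\newcommand\Uc{{\mathcal U}}
\newcommand\Vc{{\mathcal V}}
\newcommand\Wc{{\mathcal W}}
\newcommand\cb{{\boldsymbol c}}
\newcommand\E{{\mathbb E}}
\newcommand\one{{\mathbf 1}}

\begin{document}

\title{Decoder Ties for Good Codes over the Binary Symmetric Channel: The Worst Pair of Codewords and the Role of Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
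\maketitle

\begin{abstract}
Block codes with an arbitrary prior are considered over the memoryless binary symmetric channel with crossover probability $0<p<1/2$. The ratio of the maximum a posteriori error probability $a_n$ to the tie-free error probability $b_n$ is known to be at most linear in the blocklength $n$. It is proved that this ratio never exceeds the largest ratio among the two-codeword subcodes. This determines the best possible constant for every blocklength and every minimum distance $D$. The constant does not depend on $n$ and decreases from $1/p$ to $1/(2p)$ as $D$ grows. It is also proved that $a_n/b_n\le 1+\sqrt{2n\ln(1/b_n)}/(pD)$. The order of this deviation from one is exact for all even-weight linear codes with uniform input, minimum distance proportional to $n$, and $b_n\le 1/2$.
\end{abstract}

\section{Introduction}

Let a codeword $X^n$ be drawn from a binary code $\code_n\subseteq\{0,1\}^n$ according to a prior $P_{X^n}$, and let $Y^n$ be the resulting output of the memoryless binary symmetric channel (BSC) with crossover probability $0<p<1/2$. Write $a_n$ for the error probability of maximum a posteriori (MAP) decoding, and
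\begin{equation}
b_n\triangleq\Pr\Big\{P_{X^n|Y^n}(X^n|Y^n)<\max_{u^n\in\code_n}P_{X^n|Y^n}(u^n|Y^n)\Big\}
\end{equation}
for the probability of a \emph{tie-free error}. Thus $b_n$ is the error probability that would remain if every decoder tie were resolved in favor of the transmitted codeword. Chang, Chen and Alajaji compared the two quantities as follows.

\begin{theorem}[\cite{CCA}]\label{old}
For every binary code of blocklength $n$ and every prior,
\begin{equation}\label{eq:old}
b_n\le a_n\le(1+2qn)\,b_n,\qquad\text{where } q\triangleq\frac{1-p}{p}.
\end{equation}
\end{theorem}

The comparison originates in \cite{conf}, where $b_n$ was identified as the limit of the generalized Poor-Verd\'u bound \cite{pv,gpv}. For uniform priors, a two-codeword calculation and the union bound were used there to bound $a_n/b_n$ by a multiple of the code size. The factor $1+qn$ was then obtained for uniform priors in \cite{CCAH}. Ties have also been studied in finite-blocklength achievability bounds \cite{HKE} and in exact random coding asymptotics \cite{Honda}. To our knowledge, \cite{CCA,CCAH} contain the best published bounds on $a_n/b_n$ for arbitrary codes.

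Theorem~\ref{old} treats all codes alike. In \cite[Remark~1]{CCA}, the problem is posed of tightening it for good codes, whose likely codewords are far apart. This paper gives two answers. First, for every code and every prior, $a_n/b_n$ is at most the largest ratio among the two-codeword subcodes, with no loss from the size or the length of the code. The maximum of $a_n/b_n$ for each blocklength and minimum distance follows in closed form. Second, for codes whose minimum distance is proportional to $n$, we have $a_n/b_n\to1$ whenever the error exponent is zero. For such codes that are linear, of even weight and used with a uniform prior, we also raise the lower bound in \eqref{eq:old} and find the exact order of $a_n/b_n-1$ when $b_n\le1/2$.

The idea of turning a tie into a tie-free error by flipping an output bit is taken from \cite{CCAH,CCA}. Those papers flip one bit and lose a factor of $n$, because many ties may lead to the same output. An exact constant requires more: errors at every distance from the ties must be counted, and so must the errors of both members of a tied pair. We therefore flip whole sets of bits, restricted by an ordering of the coordinates so that the operation can be undone. We then average over the ordering, as in Lubell's proof of Sperner's theorem \cite{Lubell}. The main difficulty is that, under a non-uniform prior, the two members of a pair contribute unequally, and the surplus of one must offset the deficit of the other even when many codewords tie at once. Our second result uses known tools: the Margulis-Russo identity \cite{Margulis,Russo} and Talagrand's isoperimetric inequality \cite{Talagrand}. Their use together with the minimum distance comes from the work of Z\'emor and Tillich on decoding thresholds \cite{Zemor,TZ}.

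Section~\ref{Main} states the results and outlines the main argument. Sections~\ref{Proof2} and~\ref{Proof3} contain the proofs, Section~\ref{Con} lists what remains open, and the Appendix treats two families of examples.

We write $[n]\triangleq\{1,\ldots,n\}$ and $d(\cdot,\cdot)$ for Hamming distance. For $\Ic\subseteq[n]$, the word $y^n\oplus\Ic$ is $y^n$ with the bits in $\Ic$ flipped. The symbol $B_\ell$ denotes a binomial random variable with parameters $\ell$ and $p$.

\section{Main Results}\label{Main}

Let $\code_n=\{\cb_1,\ldots,\cb_M\}$ consist of $M\ge2$ distinct codewords, indexed so that
\begin{equation}\label{order}
P_{X^n}(\cb_1)\ge P_{X^n}(\cb_2)\ge\cdots\ge P_{X^n}(\cb_M)>0.
\end{equation}
For an output $y^n$, put
\begin{align}
f_i(y^n)&\triangleq P_{X^n,Y^n}(\cb_i,y^n)=P_{X^n}(\cb_i)(1-p)^nq^{-d(\cb_i,y^n)},\label{fi}\\
F(y^n)&\triangleq\max_{i\in[M]}f_i(y^n),\qquad \Kc(y^n)\triangleq\{i\in[M]:f_i(y^n)=F(y^n)\}.\label{FK}
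\end{align}
Then
\begin{equation}\label{ab}
a_n=1-\sum_{y^n}F(y^n),\qquad b_n=\sum_{y^n}\sum_{i\notin\Kc(y^n)}f_i(y^n)=1-\sum_{y^n}|\Kc(y^n)|F(y^n).
\end{equation}
Since $f_2(\cb_1)<f_1(\cb_1)$, we have $b_n>0$. For $j<i$, let $a^{(i,j)}$ and $b^{(i,j)}$ be the same two probabilities for the subcode $\{\cb_i,\cb_j\}$, with the prior conditioned on this subcode. For an integer $D\ge1$, define
\begin{equation}\label{kappa}
\kappa_D\triangleq1+\frac{\Pr\{B_{2w}=w\}}{2\Pr\{B_{2w}>w\}},\qquad\text{where } w=\lceil D/2\rceil.
\end{equation}

\begin{theorem}\label{main}
For every binary code with minimum distance at least $D$ and every prior,
\begin{equation}\label{eq:main}
b_n\le a_n\le\bigg(\max_{j<i}\frac{a^{(i,j)}}{b^{(i,j)}}\bigg)b_n\le\kappa_D\,b_n.
\end{equation}
The constants satisfy
\begin{equation}\label{eq:mono}
\frac1p=\kappa_1=\kappa_2>\kappa_3=\kappa_4>\cdots,\qquad\lim_{D\to\infty}\kappa_D=\frac1{2p}.
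\end{equation}
For all $1\le D\le n$, the equality $a_n=\kappa_Db_n$ holds for two codewords at distance $D$, with prior $(\frac12,\frac12)$ if $D$ is even and $(1-p,p)$ if $D$ is odd.
\end{theorem}

\begin{Remark}\label{R1}
It suffices that the likely codewords be well separated. If $\cb_1,\ldots,\cb_m$ are at mutual distance at least $D$, then the proof gives
\begin{equation}\label{likely}
a_n\le\kappa_Db_n+\sum_{i>m}P_{X^n}(\cb_i),
\end{equation}
wherever the other codewords lie. Also, the tie probability $\delta_n\triangleq\sum_{y^n:|\Kc(y^n)|\ge2}|\Kc(y^n)|F(y^n)$ satisfies
\begin{equation}\label{delta}
\delta_n\le2(a_n-b_n)
\end{equation}
by \eqref{ab}, with equality when $M=2$. Hence the estimate $\delta_n\le2qn\,b_n$ of \cite{CCA} improves to $\delta_n\le2(\kappa_D-1)b_n$, which is again best possible.
\end{Remark}

\begin{Remark}\label{R2}
The limit $1/(2p)$ cannot be lowered by requiring a positive rate. There are linear codes with uniform prior, and with rate and relative distance bounded away from zero, for which $a_n/b_n\to1/(2p)$; see the Appendix.
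\end{Remark}

The codes in Remark~\ref{R2} have exponentially small error probability. The next theorem shows that this is necessary. Let $\epsilon_i$ be the conditional probability of a tie-free error given that $\cb_i$ is sent, and define
\begin{equation}\label{Psi}
\Psi_n\triangleq\sum_{i=1}^MP_{X^n}(\cb_i)\,\bar\epsilon_i\sqrt{\ln(1/\bar\epsilon_i)},\qquad\text{where }\bar\epsilon_i\triangleq\min\{\epsilon_i,1-\epsilon_i\}
\end{equation}
and terms with $\bar\epsilon_i=0$ are zero. We say that the \emph{parity condition} holds if, for all $i$ and $j$, the number $\log_q\big(P_{X^n}(\cb_j)/P_{X^n}(\cb_i)\big)$ is an integer of the same parity as $d(\cb_i,\cb_j)$. For a uniform prior, this means that all distances are even.

\begin{theorem}\label{second}
Consider a binary code with minimum distance at least $D$.
\begin{enumerate}
\item[$i)$] For every prior,
\begin{equation}\label{upper}
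a_n\le b_n+\frac{\sqrt{2n}}{pD}\,\Psi_n\qquad\text{and}\qquad a_n\le\bigg(1+\frac{\sqrt{2n\ln(1/b_n)}}{pD}\bigg)b_n.
\end{equation}
\item[$ii)$] There is a constant $c_p>0$, depending only on $p$, such that under the parity condition,
\begin{equation}\label{lower}
a_n\ge b_n+\frac{c_p}{\sqrt n}\,\Psi_n.
\end{equation}
\end{enumerate}
\end{theorem}

Some arithmetic assumption is needed in part $ii)$, since a generic prior produces no ties.

\begin{Corollary}\label{cor}
Fix $\rho>0$, and let $\{\code_n\}$ be a sequence of codes with minimum distances at least $\rho n$.
\begin{enumerate}
\item[$i)$] For arbitrary priors, $\frac1n\ln a_n\to0$ implies $a_n/b_n\to1$.
\item[$ii)$] If the codes are linear with even weights and the priors are uniform, the converse also holds. Moreover, whenever $b_n\le1/2$,
\begin{equation}\label{twosided}
c_p\sqrt{\frac{\ln(1/b_n)}n}\le\frac{a_n}{b_n}-1\le\frac{\sqrt2}{p\rho}\sqrt{\frac{\ln(1/b_n)}n}.
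\end{equation}
\end{enumerate}
\end{Corollary}

\begin{Remark}\label{R3}
By \eqref{upper}, $a_n-b_n\to0$ for all codes and priors when $D/\sqrt n\to\infty$. The condition $D\to\infty$ is not enough: the Appendix gives codes with $D=\Theta(\log n)$ for which $a_n-b_n$ has a positive limit.
\end{Remark}

\textit{List of Main Symbols}: Table~\ref{tab} collects the notation used in the proofs.

\begin{table}[h]
\centering
\caption{Main symbols}\label{tab}
\begin{tabular}{|c|l|c|}
\hline
{\bf Symbol}&{\bf Description}&{\bf Defined in}\\\hline\hline
$f_i$, $F$, $\Kc$&Joint probabilities, their maximum, and the set of maximizers&\eqref{fi}, \eqref{FK}\\\hline
$\tau_i$&Probability that $\cb_i$ is sent and loses a tie to a smaller index&\eqref{tau}\\\hline
$(u_{i,j},v_{i,j})$&Type of a pair of codewords that can tie&Definition~\ref{Dtype}\\\hline
$\theta$, $G$, $\Gamma$, $g$&Quantities describing a two-codeword code&\eqref{G}, \eqref{g}\\\hline
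$\Ec_i(y^n)$&Coordinates in which $\cb_i$ and $y^n$ differ&Section~\ref{secB}\\\hline
$\Rc_{x,j}$&Coordinates that may be flipped to make $\cb_x$ lose to $\cb_j$&Definition~\ref{Dadm}\\\hline
$\Ac_i$&Family of flips assigned to the index $i$&Definition~\ref{Dfam}\\\hline
$\gamma_i$&Smallest value of $\Gamma$ between $\cb_i$ and an earlier codeword&\eqref{gamma}\\\hline
\end{tabular}
\end{table}

\textit{Overview of the Proof}: Let the decoder resolve ties in favor of the smallest index. By \eqref{ab},
\begin{equation}\label{tau}
a_n-b_n=\sum_{i=1}^M\tau_i,\qquad\text{where }\tau_i\triangleq\sum_{y^n:\ i\in\Kc(y^n),\ i\ne\min\Kc(y^n)}F(y^n).
\end{equation}
For two codewords that can tie, the ratio of $b_n$ to $a_n-b_n$ is an explicit number $\Gamma$. We show that in a code of any size, each $\tau_i$ can be charged to tie-free errors at a rate no smaller than the value of $\Gamma$ for the worst pair $\{\cb_i,\cb_j\}$ with $j<i$. For each ordering of the coordinates, we construct an injection from certain flips of tied outputs into tie-free errors. At each tied output, we then assign disjoint families of flips to the $|\Kc(y^n)|-1$ losing indices. Finally, we show that each family has the required weight on average over the ordering.

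\section{Proof of Theorem~\ref{main}}\label{Proof2}

\subsection{Two-Codeword Subcodes}

\begin{Definition}\label{Dtype}
For $j<i$, the pair $(i,j)$ is \emph{tying} if there are integers $u\ge v\ge0$ such that
\[
u+v=d(\cb_i,\cb_j)\qquad\text{and}\qquad P_{X^n}(\cb_j)=q^{u-v}P_{X^n}(\cb_i).
\]
These integers are then unique. We call $(u_{i,j},v_{i,j})\triangleq(u,v)$ the \emph{type} of the pair.
\end{Definition}

By \eqref{order} and \eqref{fi}, a pair is tying exactly when $f_i(y^n)=f_j(y^n)$ for some $y^n$.

For any integers $u,v\ge0$, arrange $u$ red and $v$ blue objects in uniformly random order. Let $L(u,v)$ be the number of red objects that precede all blue ones. Set
\begin{equation}\label{G}
\theta\triangleq1+\frac1q,\qquad G(u,v)\triangleq\E\big[\theta^{L(u,v)}\big],\qquad\Gamma(u,v)\triangleq G(u,v)+G(v,u)-2.
\end{equation}
For a finite set $\Rc$ we have $\theta^{|\Rc|}=\sum_{\Ic\subseteq\Rc}q^{-|\Ic|}$. Any $m$ given red objects precede all blue ones with probability $1/\binom{v+m}m$. Hence
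\begin{equation}\label{Gbin}
G(u,v)-1=\sum_{m=1}^uq^{-m}\frac{\binom um}{\binom{v+m}m}=\sum_{m=1}^uq^{-m}\frac{\binom{u+v}{v+m}}{\binom{u+v}v}=\frac{\Pr\{B_{u+v}>v\}}{\Pr\{B_{u+v}=v\}}.
\end{equation}

\begin{Proposition}\label{Ppair}
If $(i,j)$ is tying with type $(u,v)$, then $a^{(i,j)}/b^{(i,j)}=1+1/\Gamma(u,v)$. Otherwise, $a^{(i,j)}/b^{(i,j)}=1$.
\end{Proposition}
\begin{IEEEproof}
The second statement follows from \eqref{ab}. For the first, suppose that $y^n$ differs from $\cb_i$ in $k$ of the $u+v$ coordinates that separate the two codewords. Then $f_j(y^n)/f_i(y^n)=q^{2(k-v)}$. So when $\cb_i$ is sent, a tie has probability $\Pr\{B_{u+v}=v\}$ and a tie-free error has probability $\Pr\{B_{u+v}>v\}$. When $\cb_j$ is sent, $u$ and $v$ are exchanged. For either codeword, the joint probability of being sent and tying is $a^{(i,j)}-b^{(i,j)}$. Now \eqref{Gbin} gives $b^{(i,j)}=\Gamma(u,v)\big(a^{(i,j)}-b^{(i,j)}\big)$.
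\end{IEEEproof}

We also need the mean of $\theta^{L(u,v)}-1$ given that the first object is red, namely
\begin{equation}\label{g}
g(u,v)\triangleq\theta\,G(u-1,v)-1>0\qquad\text{for }u\ge1.
\end{equation}
We set $g(0,v)\triangleq0$.

\begin{Proposition}\label{Pg}
Let $u\ge v\ge0$ and $u\ge1$. Then:
\begin{enumerate}
\item[$i)$] $u\,g(u,v)+v\,g(v,u)=(u+v)\,\Gamma(u,v)$;
\item[$ii)$] $g(u,v)\ge\Gamma(u,v)$;
\item[$iii)$] $\frac1qG(v-1,u)\ge\frac12g(v,u)$ if $v\ge1$.
\end{enumerate}
\end{Proposition}
\begin{IEEEproof}
Conditioning on the color of the first object gives $G(u,v)-1=\frac u{u+v}g(u,v)$ and $G(v,u)-1=\frac v{u+v}g(v,u)$. This proves $i)$.

The first sum in \eqref{Gbin} shows that $G$ is non-decreasing in its first argument and non-increasing in its second. Thus $g(u,v)\ge g(v,u)$, and $ii)$ follows from $i)$.

Since $\binom{v-1}m\le\binom{u+m}m$, the same sum gives $G(v-1,u)\le\sum_{m\ge0}q^{-m}=(1-1/q)^{-1}$. Therefore
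\[
\frac2qG(v-1,u)-g(v,u)=1-\Big(1-\frac1q\Big)G(v-1,u)\ge0,
\]
which is $iii)$.
\end{IEEEproof}

\subsection{An Injection from Flips of Ties into Tie-Free Errors}\label{secB}

Fix an ordering $\sigma(1),\ldots,\sigma(n)$ of $[n]$. The coordinate $\sigma(s)$ has \emph{rank} $s$, and ``precede'' and ``first'' refer to ranks. Let $\Ec_i(y^n)$ be the set of coordinates in which $\cb_i$ and $y^n$ differ. We drop the argument of $\Ec_i$ and $\Kc$ when it is $y^n$. If $j<i$ both belong to $\Kc$, then \eqref{fi} shows that $(i,j)$ is tying and
\begin{equation}\label{types}
|\Ec_j\setminus\Ec_i|=u_{i,j},\qquad|\Ec_i\setminus\Ec_j|=v_{i,j}.
\end{equation}

\begin{Definition}\label{Dadm}
For distinct $x,j\in\Kc(y^n)$, let $\Rc_{x,j}$ be the set of elements of $\Ec_j\setminus\Ec_x$ that precede all elements of $\Ec_x\setminus\Ec_j$. A pair $(x,\Ic)$ is an \emph{admissible flip} at $y^n$ if $x\in\Kc(y^n)$ and $\emptyset\ne\Ic\subseteq\Rc_{x,j}$ for some $j\in\Kc(y^n)\setminus\{x\}$. Its \emph{weight} is $q^{-|\Ic|}$. The total weight of the admissible flips at $y^n$ is denoted by $W_\sigma(y^n)$.
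\end{Definition}

\begin{Proposition}\label{Pinj}
For every ordering $\sigma$, we have $b_n\ge\sum_{y^n}F(y^n)W_\sigma(y^n)$.
\end{Proposition}
\begin{IEEEproof}
Let $(x,\Ic)$ be admissible at $y^n$, with $\Ic\subseteq\Rc_{x,j}$. Put $m=|\Ic|$ and $z^n=y^n\oplus\Ic$. For every $r\in[M]$,
\[
f_r(z^n)\le q^mf_r(y^n)\le q^mF(y^n).
\]
Equality holds throughout exactly when $\Ic\subseteq\Ec_r(y^n)$ and $r\in\Kc(y^n)$, and this is the case for $r=j$. Consequently,
\begin{equation}\label{Kz}
F(z^n)=q^mF(y^n),\qquad \Kc(z^n)=\{r\in\Kc(y^n):\Ic\subseteq\Ec_r(y^n)\}\ni j.
\end{equation}
Since $\Ic\cap\Ec_x(y^n)=\emptyset$, we also have
\begin{equation}\label{mass}
f_x(z^n)=q^{-m}F(y^n).
\end{equation}
In particular, $x\notin\Kc(z^n)$.

We claim that $(x,z^n)$ determines $\Ic$, and hence $y^n$. First, $m$ is determined by $F(z^n)/f_x(z^n)=q^{2m}$. Next, consider the set
\[
\Wc\triangleq\Ec_x(z^n)\setminus\bigcup_{r\in\Kc(z^n)}\Ec_r(z^n),
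\]
which depends only on $(x,z^n)$. By \eqref{Kz}, $\Ic\subseteq\Wc$. The words $y^n$ and $z^n$ agree outside $\Ic$, and $j\in\Kc(z^n)$, so $\Wc\setminus\Ic\subseteq\Ec_x(y^n)\setminus\Ec_j(y^n)$. By the definition of $\Rc_{x,j}$, all of $\Ic$ precedes all of $\Wc\setminus\Ic$. Thus $\Ic$ consists of the first $m$ elements of $\Wc$, which proves the claim.

Distinct triples $(y^n,x,\Ic)$ therefore give distinct terms $f_x(z^n)$ of the double sum for $b_n$ in \eqref{ab}. Summing \eqref{mass} over these triples finishes the proof.
\end{IEEEproof}

\subsection{Disjoint Families of Admissible Flips}

Fix $y^n$ with $|\Kc|\ge2$. For $r\in\Kc$, let $e_r$ be the binary word whose $s$th letter is $1$ if and only if $\sigma(s)\in\Ec_r$. These words are distinct. We compare them lexicographically, with $0<1$.

For $i\in\Kc\setminus\{\min\Kc\}$, let $e_i^*$ be the largest of the words $e_j$ with $j\in\Kc$ and $j<i$. Let $s_i$ be the first rank at which $e_i$ and $e_i^*$ differ, let $t_i\triangleq\sigma(s_i)$, and put
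\begin{equation}
\Pc_i\triangleq\{j\in\Kc:\ j<i,\ \text{$e_j$ and $e_i$ share their first $s_i-1$ letters}\}.
\end{equation}
This set is non-empty. By maximality, the $s_i$th letter of $e_i^*$ is $1$ exactly when $t_i\in\Ec_j$ for some $j\in\Pc_i$. So if $t_i\notin\Ec_i$, such a $j$ exists, and if $t_i\in\Ec_i$, none does.

\begin{Definition}\label{Dfam}
For $i\in\Kc\setminus\{\min\Kc\}$, define a family $\Ac_i$ of admissible flips as follows.
\begin{enumerate}
\item[(A)] If $t_i\notin\Ec_i$, choose among the $j\in\Pc_i$ with $t_i\in\Ec_j$ the one that maximizes $g(u_{i,j},v_{i,j})$, taking the smallest index if there are several. Set
\[
\Ac_i\triangleq\{(i,\Ic):\emptyset\ne\Ic\subseteq\Rc_{i,j}\}.
\]
\item[(B)] If $t_i\in\Ec_i$ and $\Pc_i=\{j\}$, set
\[
\Ac_i\triangleq\{(j,\Ic):\emptyset\ne\Ic\subseteq\Rc_{j,i}\}.
\]
\item[(C)] If $t_i\in\Ec_i$ and $|\Pc_i|\ge2$, set
\[
\Ac_i\triangleq\{(j,\Ic):j\in\Pc_i,\ t_i\in\Ic\subseteq\Rc_{j,i}\}.
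\]
\end{enumerate}
\end{Definition}

\begin{Proposition}\label{Pdisj}
For every ordering $\sigma$, the families $\Ac_i$, $i\in\Kc\setminus\{\min\Kc\}$, are pairwise disjoint.
\end{Proposition}

The following example shows why case (C) is treated separately.

\begin{Example}
Take $(\cb_1,\cb_2,\cb_3)=(00011,01100,11000)$ with the uniform prior, $y^5=00000$, and the natural ordering. Then $\Kc=\{1,2,3\}$ and $e_r=\cb_r$. For $i=2$, we have $s_2=2$, $\Pc_2=\{1\}$ and $\Rc_{1,2}=\{2,3\}$. Case (B) gives
\[
\Ac_2=\{(1,\{2\}),\ (1,\{3\}),\ (1,\{2,3\})\}.
\]
For $i=3$, we have $s_3=1$, $\Pc_3=\{1,2\}$, $\Rc_{1,3}=\{1,2\}$ and $\Rc_{2,3}=\{1\}$. Case (C) gives
\[
\Ac_3=\{(1,\{1\}),\ (1,\{1,2\}),\ (2,\{1\})\}.
\]
Without the requirement $t_3\in\Ic$, the flip $(1,\{2\})$ would be used twice. Case (C) makes up for this requirement by drawing flips from at least two codewords.\hfill$\Box$
\end{Example}

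\begin{IEEEproof}[Proof of Proposition~\ref{Pdisj}]
Suppose that $(x,\Ic)\in\Ac_i\cap\Ac_k$ with $i<k$.

Membership in $\Ac_i$ implies $x\le i$. It also provides an index $r\in\Kc$ with $r\le i$ and $\Ic\subseteq\Rc_{x,r}$: take $r=j$ in case (A), and $r=i$ in cases (B) and (C). The words $e_x$ and $e_r$ first differ at rank $s_i$, where $e_x$ has $0$ and $e_r$ has $1$. In particular,
\begin{equation}\label{late}
\text{every element of $\Ic$ has rank at least $s_i$.}
\end{equation}

Since $x\ne k$, the family $\Ac_k$ is defined by (B) or (C), and $x\in\Pc_k$. Both $e_x$ and $e_k^*$ then have $0$ at rank $s_k$, so they share their first $s_k$ letters. If $s_i\le s_k$, it follows that $e_r>e_k^*$, which is impossible because $r<k$. Hence $s_k<s_i$. But then $\Pc_k$ contains both $x$ and $r$, so $\Ac_k$ is defined by (C). This forces $\Ic$ to contain $t_k$, whose rank is $s_k<s_i$, contradicting \eqref{late}.
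\end{IEEEproof}

\subsection{Averaging over the Ordering}

For each $i$ that forms a tying pair with some $j<i$, define
\begin{equation}\label{gamma}
\gamma_i\triangleq\min\{\Gamma(u_{i,j},v_{i,j}):\ j<i,\ (i,j)\text{ is tying}\}.
\end{equation}

\begin{Proposition}\label{Pavg}
Fix $y^n$ and $i\in\Kc\setminus\{\min\Kc\}$. If $\sigma$ is uniformly random, the expected total weight of $\Ac_i$ is at least $\gamma_i$.
\end{Proposition}
\begin{IEEEproof}
Reveal $\sigma(1),\sigma(2),\ldots$ in turn. A prefix of the largest word in a set is the largest of the prefixes of that length. Hence the event $\{s_i\ge s\}$ is determined by $\sigma(1),\ldots,\sigma(s-1)$. Fix $s$ and a history $\sigma(1),\ldots,\sigma(s-1)$ on which this event holds. It suffices to prove the bound conditionally on this history and on $s_i=s$.

Let $\Pc$ be the non-empty set of $j\in\Kc$ with $j<i$ for which $e_j$ and $e_i$ share their first $s-1$ letters. Abbreviate $(u_{i,j},v_{i,j})$ to $(u_j,v_j)$, and put
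\[
\Uc\triangleq\Big(\bigcup_{j\in\Pc}\Ec_j\Big)\setminus\Ec_i,\qquad\Vc\triangleq\Ec_i\setminus\bigcup_{j\in\Pc}\Ec_j.
\]
For $j\in\Pc$, no element of the symmetric difference of $\Ec_i$ and $\Ec_j$ has been revealed. In particular, no element of $\Uc\cup\Vc$ has been revealed. We have $s_i=s$ exactly when $\sigma(s)\in\Uc\cup\Vc$. Under our conditioning, therefore, $\Pc_i=\Pc$ and $t_i$ is uniform on $\Uc\cup\Vc$. Given also $t_i=t$, the remaining coordinates are in uniformly random order. Let $\omega(t)$ be the conditional expected weight of $\Ac_i$ given $t_i=t$. We must show that
\begin{equation}\label{goal}
\sum_{t\in\Uc\cup\Vc}\big(\omega(t)-\gamma_i\big)\ge0.
\end{equation}

If $t\in\Uc$, case (A) applies, and the chosen $j$ depends only on $\Pc$ and $t$. By \eqref{types}, $|\Rc_{i,j}|$ is distributed as $1+L(u_j-1,v_j)$. The weight of $\Ac_i$ is $\theta^{|\Rc_{i,j}|}-1$. Thus
\begin{equation}\label{omU}
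\omega(t)=\max_{j\in\Pc:\,t\in\Ec_j}g(u_j,v_j)\ge\gamma_i\qquad\text{for }t\in\Uc,
\end{equation}
where the inequality is Proposition~\ref{Pg}~$ii)$.

Choose $h\in\Pc$ minimizing $g(v_h,u_h)$. If $t\in\Vc$, then for every $j\in\Pc$ we have $v_j\ge1$ and $t\in\Rc_{j,i}$, and $|\Rc_{j,i}|$ is distributed as $1+L(v_j-1,u_j)$. In case (B), this gives $\omega(t)=g(v_h,u_h)$. In case (C), the weight of $\Ac_i$ is $\sum_{j\in\Pc}q^{-1}\theta^{|\Rc_{j,i}|-1}$. Proposition~\ref{Pg}~$iii)$ and $|\Pc|\ge2$ then give
\[
\omega(t)=\sum_{j\in\Pc}\frac1qG(v_j-1,u_j)\ge\frac12\sum_{j\in\Pc}g(v_j,u_j)\ge g(v_h,u_h).
\]
In both cases, $\omega(t)\ge g(v_h,u_h)$ for $t\in\Vc$.

By \eqref{omU}, the $u_h$ elements $t$ of $\Ec_h\setminus\Ec_i\subseteq\Uc$ satisfy $\omega(t)\ge g(u_h,v_h)$, and the other elements of $\Uc$ contribute non-negative terms to \eqref{goal}. The sum in \eqref{goal} is therefore at least
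\[
u_h\big(g(u_h,v_h)-\gamma_i\big)+|\Vc|\,\big(g(v_h,u_h)-\gamma_i\big).
\]
This expression is affine in $|\Vc|$, and $0\le|\Vc|\le v_h$ because $\Vc\subseteq\Ec_i\setminus\Ec_h$. At $|\Vc|=0$, it is non-negative by Proposition~\ref{Pg}~$ii)$. At $|\Vc|=v_h$, it equals $(u_h+v_h)\big(\Gamma(u_h,v_h)-\gamma_i\big)\ge0$ by Proposition~\ref{Pg}~$i)$. This proves \eqref{goal}.
\end{IEEEproof}

Propositions~\ref{Pdisj} and~\ref{Pavg} give $\E[W_\sigma(y^n)]\ge\sum_{i\in\Kc\setminus\{\min\Kc\}}\gamma_i$ for every $y^n$. Averaging Proposition~\ref{Pinj} over $\sigma$, we obtain
\begin{equation}\label{key}
b_n\ge\sum_{i:\,\tau_i>0}\gamma_i\,\tau_i.
\end{equation}
If no pair is tying, then $a_n=b_n$. Otherwise, \eqref{tau} and \eqref{key} yield $a_n\le(1+1/\min_i\gamma_i)\,b_n$. By Proposition~\ref{Ppair}, this is the middle inequality of \eqref{eq:main}. The first inequality follows from \eqref{tau}.

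\subsection{The Best Constant for a Given Minimum Distance}

\begin{Proposition}\label{Pmin}
Let $u,v\ge0$ be integers with $u+v\ge1$, and let $w=\lceil(u+v)/2\rceil$. Then $\Gamma(u,v)\ge\Gamma(w,w)$, with equality if $|u-v|\le1$. Moreover, $\Gamma(w,w)$ is strictly increasing in $w$, with $\Gamma(1,1)=1/q$ and $\lim_{w\to\infty}\Gamma(w,w)=2/(q-1)$.
\end{Proposition}
\begin{IEEEproof}
We have $\theta^L-1=\frac1q\sum_{m=1}^L\theta^{m-1}$, and $\Pr\{L(u,v)\ge m\}=\binom um/\binom{u+v}m$ for $m\le u+v$. Hence
\begin{equation}\label{Gsum}
\Gamma(u,v)=\frac1q\sum_{m=1}^{u+v}\theta^{m-1}\,\frac{\binom um+\binom vm}{\binom{u+v}m}.
\end{equation}
The function $u\mapsto\binom um$ is convex on the non-negative integers. For fixed $u+v$, each term is therefore smallest when $|u-v|\le1$. For $1\le m\le w$, the identities $\binom{w-1}m=\frac{w-m}w\binom wm$ and $\binom{2w-1}m=\frac{2w-m}{2w}\binom{2w}m$ give
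\[
\frac{\binom wm+\binom{w-1}m}{\binom{2w-1}m}=\frac{2\binom wm}{\binom{2w}m}=\prod_{k=1}^{m-1}\frac{w-k}{2w-k}.
\]
It follows that
\[
\Gamma(w,w-1)=\Gamma(w,w)=\frac1q\sum_{m=1}^w\theta^{m-1}\prod_{k=1}^{m-1}\frac{w-k}{2w-k}.
\]
This equals $1/q$ at $w=1$. As $w$ grows, positive terms are added, and each factor in the product increases to $1/2$. Since $\theta<2$, monotone convergence gives the limit $q^{-1}(1-\theta/2)^{-1}=2/(q-1)$.
\end{IEEEproof}

By \eqref{kappa} and \eqref{Gbin}, $\kappa_D=1+1/\Gamma(w,w)$ with $w=\lceil D/2\rceil$. Propositions~\ref{Ppair} and~\ref{Pmin} now give the last inequality in \eqref{eq:main}. They also give \eqref{eq:mono}, since $1+q=1/p$ and $1+(q-1)/2=1/(2p)$. The two-codeword codes named in the theorem have type $(w,w)$ or $(w,w-1)$, so they attain equality. This completes the proof of Theorem~\ref{main}.

Under the assumption of Remark~\ref{R1}, we have $\gamma_i\ge1/(\kappa_D-1)$ for each $i\le m$ with $\tau_i>0$. So \eqref{key} gives $\sum_{i\le m}\tau_i\le(\kappa_D-1)b_n$. Together with $\tau_i\le P_{X^n}(\cb_i)$ for $i>m$, this proves \eqref{likely}.

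\section{Proof of Theorem~\ref{second}}\label{Proof3}

Let $Z^n=X^n\oplus Y^n$ be the channel noise, let $\mu$ be its distribution, and put $S\triangleq\sum_{t=1}^n(Z_t-p)$. Let
\[
\Nc_i\triangleq\{z^n:\ i\notin\Kc(\cb_i\oplus z^n)\},
\]
so that $\mu(\Nc_i)=\epsilon_i$. Changing a noise bit from $0$ to $1$ divides $f_i$ by $q$ and multiplies every other $f_r$ by $q$ or $1/q$. Hence $\Nc_i$ is an increasing set.

\subsection{The Upper Bounds}

For $z^n\notin\Nc_i$, let $h_i(z^n)$ be the number of coordinates $t$ with $z^n\oplus\{t\}\in\Nc_i$. For $z^n\in\Nc_i$, let $h_i(z^n)=0$.

\begin{Proposition}\label{Ppiv}
For every $i\in[M]$, we have $\frac{pD}2\,\tau_i\le P_{X^n}(\cb_i)\,\E\big[S\,\one\{Z^n\in\Nc_i\}\big]$.
\end{Proposition}
\begin{IEEEproof}
Since $\Nc_i$ is increasing, conditioning on all noise bits other than $Z_t$ gives
\[
\E\big[(Z_t-p)\one\{Z^n\in\Nc_i\}\big]=p\,\Pr\{Z^n\notin\Nc_i,\ Z^n\oplus\{t\}\in\Nc_i\}.
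\]
Summing over $t$ yields the Margulis-Russo identity in the form $\E[S\,\one\{Z^n\in\Nc_i\}]=p\,\E[h_i(Z^n)]$.

Suppose that $y^n=\cb_i\oplus z^n$ contributes to $\tau_i$, so that $i,j\in\Kc(y^n)$ for some $j<i$. Flipping any one coordinate in $\Ec_j\setminus\Ec_i$ makes $f_j>f_i$. By \eqref{types}, $h_i(z^n)\ge u_{i,j}\ge D/2$. Thus $P_{X^n}(\cb_i)\E[h_i(Z^n)]\ge\tau_iD/2$.
\end{IEEEproof}

Let $A$ be any event of probability $\alpha>0$. For $\lambda>0$, Jensen's inequality and Hoeffding's bound $\E[e^{\pm\lambda S}]\le e^{n\lambda^2/8}$ \cite{Hoeffding} give
\[
\pm\lambda\,\E[S\,|\,A]\le\ln\E\big[e^{\pm\lambda S}\,\big|\,A\big]\le\frac{n\lambda^2}8+\ln\frac1\alpha.
\]
Optimizing over $\lambda$, we get
\begin{equation}\label{subg}
\big|\E[S\,\one_A]\big|\le\alpha\sqrt{\frac n2\ln\frac1\alpha}.
\end{equation}
Since $\E[S]=0$, the left side is unchanged when $A$ is replaced by its complement. Proposition~\ref{Ppiv} therefore gives
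\[
\tau_i\le\frac{\sqrt{2n}}{pD}\,P_{X^n}(\cb_i)\,\bar\epsilon_i\sqrt{\ln(1/\bar\epsilon_i)}.
\]
Summing over $i$ proves the first bound in \eqref{upper}. For the second, sum Proposition~\ref{Ppiv} over $i$ to obtain $\frac{pD}2(a_n-b_n)\le\E[S\,\one_A]$, where $A$ is the event of a tie-free error. Then apply \eqref{subg} with $\alpha=b_n$.

\subsection{The Lower Bound}

We use the following result of Talagrand \cite[Theorem~1.1]{Talagrand}. There is a constant $K_p>0$, depending only on $p$, such that for every $n$ and every $A\subseteq\{0,1\}^n$ with $\alpha=\mu(A)\in(0,1)$,
\begin{equation}\label{tal}
\sum_{z^n\in A}\mu(z^n)\sqrt{h_A(z^n)}\ge K_p\,\alpha(1-\alpha)\sqrt{\ln\frac1{\alpha(1-\alpha)}},
\end{equation}
where $h_A(z^n)$ is the number of words outside $A$ at distance one from $z^n$. Take $A$ to be the complement of $\Nc_i$. Since $h_i\le n$ and $\bar\epsilon_i/2\le\epsilon_i(1-\epsilon_i)\le\bar\epsilon_i$, we obtain
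\begin{equation}\label{bdry}
\sqrt n\,\Pr\{h_i(Z^n)>0\}\ge\frac{K_p}2\,\bar\epsilon_i\sqrt{\ln(1/\bar\epsilon_i)}.
\end{equation}
This also holds trivially when $\bar\epsilon_i=0$.

Under the parity condition, every ratio $f_j(y^n)/f_i(y^n)$ is an even power of $q$. Suppose that $h_i(z^n)>0$, and let $y^n=\cb_i\oplus z^n$. Then $i\in\Kc(y^n)$, and at some neighbor of $y^n$ we have $f_j/f_i\ge q^2$ for some $j\ne i$. One flip changes this ratio by a factor of at most $q^2$. So $f_j(y^n)\ge f_i(y^n)$, and $j\in\Kc(y^n)$ as well. Therefore
\[
\delta_n\ge\sum_{i=1}^MP_{X^n}(\cb_i)\Pr\{h_i(Z^n)>0\}.
\]
Combining this with \eqref{delta} and \eqref{bdry} proves \eqref{lower} with $c_p=K_p/4$. This completes the proof of Theorem~\ref{second}.

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{main}, $\ln a_n$ and $\ln b_n$ differ by at most $\ln(1/p)$. The second bound in \eqref{upper} thus gives part $i)$ and the upper bound in \eqref{twosided}.

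For a linear code with uniform prior, translation by codewords shows that $\epsilon_i=b_n$ for all $i$. Hence $\Psi_n=b_n\sqrt{\ln(1/b_n)}$ when $b_n\le1/2$, and \eqref{lower} gives the lower bound in \eqref{twosided}. If $\frac1n\ln a_n$ does not tend to zero, then $b_n\le e^{-\eta n}$ along a subsequence for some $\eta>0$. Along this subsequence, $a_n/b_n\ge1+c_p\sqrt\eta$ for large $n$.
\end{IEEEproof}

\section{Conclusion}\label{Con}

Over the BSC, the relative cost of decoder ties for any code and prior is at most that of the worst pair of codewords. The factor $1+2qn$ of \cite{CCA} can therefore be replaced by $\kappa_D$, which is attained at every blocklength $n\ge D$. When the minimum distance is proportional to $n$, the gap $a_n-b_n$ is $O(\Psi_n/\sqrt n)$, and this order is exact under the parity condition.

We have not determined how fast the minimum distance must grow to force $a_n-b_n\to0$. By Remark~\ref{R3}, the answer lies between the orders $\log n$ and $\sqrt n$. It would also be of interest to know whether the reduction to the worst pair holds for binary asymmetric channels, where the weight of a flip depends on its direction.

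\appendices
\section{Supplement to Remarks~\ref{R2} and~\ref{R3}}

Consider the Cartesian product of two codes with uniform priors, whose error probabilities are $(a',b')$ and $(a'',b'')$. The maxima $F$ multiply, and so do the numbers of maximizers. By \eqref{ab}, the product code satisfies
\begin{equation}\label{prod}
1-a_n=(1-a')(1-a''),\qquad1-b_n=(1-b')(1-b'').
\end{equation}
Below, $(a',b')$ refers to the repetition code of length $2w$, for which
\[
a'=\kappa_{2w}b',\qquad p^{2w}\le b'=\Pr\{B_{2w}>w\}\le\big(4p(1-p)\big)^w.
\]

For Remark~\ref{R2}, take as second factor a linear code of length $N$, with rate and relative distance bounded away from zero and with $a''\le e^{-EN}$ for a fixed $E>0$. Random linear codes of any fixed positive rate below capacity have these properties with probability tending to one. Let $w=\lfloor\eta N\rfloor$, where $0<2\eta\ln(1/p)<E$. The product code has rate and relative distance bounded away from zero, and $b''\le a''=o(b')$. By \eqref{prod}, $a_n/b_n=(1+o(1))\kappa_{2w}\to1/(2p)$.

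For Remark~\ref{R3}, take the product of $N=\lceil1/b'\rceil$ copies of the repetition code. Its length is $n=2wN$, and its minimum distance is $2w=\Theta(\log n)$. As $w\to\infty$,
\[
a_n-b_n=(1-b')^N-(1-\kappa_{2w}b')^N\longrightarrow e^{-1}-e^{-1/(2p)}>0.
\]

\end{document}
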